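# Simultaneous Estimation of Order Restricted Location Parameters Beyond Normality: Hartigan's Theorem for the Multivariate Pearson Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a location vector $\theta\in\Re^p$ known to lie in a convex set, such as $\{\theta_1\le\cdots\le\theta_p\}$. For normal errors, Hartigan (2004) proved that the Bayes estimator for the uniform prior on the set improves on the best location equivariant estimator under squared error loss. We prove the same conclusion for every log-concave Pearson type II distribution, including the uniform distribution on a ball, in every dimension and for every convex set. For every multivariate $t$ distribution with finite variance, we show that the conclusion already fails for three ordered parameters. Thus the normal distribution is the exact threshold for minimaxity among unimodal Pearson models. For many ordered parameters, we also establish failure for every non-normal scale mixture of normals and, under a general loss function, for independent Laplace errors.

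## 1. Introduction

Order restrictions usually involve more than two parameters. For example, the mean responses to $p$ increasing doses of a drug may be assumed to satisfy $\theta_1\le\cdots\le\theta_p$. Accounts of such problems are given by Robertson et al. (1988) and van Eeden (2006). The default Bayes procedure is the estimator $\delta_U$ based on the uniform prior on the restricted space, also called the Pitman estimator. A basic question is whether $\delta_U$ improves on the unrestricted best location equivariant estimator (BLEE). For an order restriction, this amounts to asking whether $\delta_U$ is minimax.

Early studies dealt with a single inequality. Katz (1961) and Farrell (1964) treated a half-line. Blumenthal and Cohen (1968) gave conditions for minimaxity with two ordered parameters, and numerical evidence that some conditions are needed. The integral expression of risk difference (IERD) method of Kubokawa (1994) led to results for intervals (Marchand and Strawderman (2005), Kubokawa (2005)). Marchand and Payandeh Najafabadi (2010) used it to construct improved estimators on balls. Garg and Misra (2023) applied it to two ordered parameters of a bivariate symmetric model. Under a monotone ratio condition and a general loss, they showed that the Brewster–Zidek type estimator, which is the Bayes estimator for the uniform prior, improves on the BLEE. They left the multivariate extension as an open problem.

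For several inequalities, the main known result is that of Hartigan (2004): under normality and squared error loss, $\delta_U$ improves on the BLEE for every convex restriction. See also Tsukuma and Kubokawa (2008) and Marchand and Strawderman (2012). To our knowledge, this conclusion has not been established for any non-normal model in dimension $p\ge2$.

In this paper, we settle the question for the family

$$f_\kappa(z)\propto(1-\kappa\|z\|^2)_+^{\frac1{2\kappa}-1},\qquad -\frac1p<\kappa\le\frac12. \tag{1.1}$$

Negative $\kappa$ gives the $t$ distributions with finite variance, and $\kappa=0$ is understood as the normal limit. Positive $\kappa$ gives the log-concave Pearson type II distributions, ending with the uniform distribution on a ball. For $\kappa>0$, we prove that $\delta_U$ improves on the BLEE for every convex restriction. For $\kappa<0$, we prove that it is not minimax on any polyhedral cone other than a half-space or $\Re^p$.

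We keep two ingredients of Hartigan's proof, integration by parts and the divergence theorem on the parameter space. As in the IERD method, we write the risk difference as a definite integral, here over dilations of the parameter space about the true value. The integrand is controlled by the Borell–Brascamp–Lieb inequality and a matrix inequality.

Section 2 contains the risk identity and the two main theorems. Section 3 applies them to order restrictions with equicorrelated errors. Section 4 treats other distributions and losses when $p$ is large, and Section 5 concludes.

## 2. The Uniform Prior Bayes Estimator Under Convex Restrictions

Let $X=\theta+Z$, where $\theta\in\Theta_0\subseteq\Re^p$ and $Z$ has a density proportional to $f$. The loss is squared error, and the BLEE is $\delta_0(X)=X$. We assume (D1) throughout, together with one of (D2) and (D3).

**Assumption D1:** $\Theta_0$ is closed and convex, with non-empty interior.

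**Assumption D2:** $f(z)=(1-\|z\|^2)^\beta I(\|z\|<1)$, where $\beta\ge0$.

**Assumption D3:** $f(z)=(1+\|z\|^2)^{-(\nu+p)/2}$, where $\nu>2$.

Fix $\theta\in\Theta_0$, let $C=\Theta_0-\theta$, and define

$$M(x)=\int_Cf(x-v)\,dv,\qquad g(x)=g_C(x)=\frac1{M(x)}\int_C(x-v)f(x-v)\,dv .$$

Then $\delta_U(X)-\theta=Z-g(Z)$. We write

$$a=\|g\|^2,\qquad y=x\cdot g,\qquad J=(\partial g_i/\partial x_j),$$

and $\sigma(A)=(\operatorname{tr}A)^2-\operatorname{tr}(A^2)$ for a square matrix $A$. Inside an expectation, functions of $x$ are evaluated at $x=Z$. The risk difference is

$$\Delta(C)=R(\theta,\delta_U)-R(\theta,\delta_0)=E[a-2y]. \tag{2.1}$$

We use the following theorem of Borell (1975) and Brascamp and Lieb (1976).

**Borell–Brascamp–Lieb (BBL) inequality.** Let $\chi(\xi,v)\ge0$ be defined on a convex subset of $\Re^m\times\Re^p$, and let $I(\xi)=\int\chi(\xi,v)^d\,dv$, integrated over the section at $\xi$. If $d>0$ and $\chi$ is concave, then $I^{1/(p+d)}$ is concave on $\{I>0\}$. If $d<-p$ and $\chi$ is positive and convex, then $I^{1/(p+d)}$ is convex on $\{I>0\}$.

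### 2.1. An Integral Expression for the Risk Difference

Under (D2), put $\varepsilon=1$ and $d=2\beta+2$. Under (D3), put $\varepsilon=-1$ and $d=2-p-\nu$. In both cases let $n=p+d$ and $\tau=1-\varepsilon\|x\|^2$, so that $f=\tau^{d/2-1}$ on its support.

**Lemma 2.1.1.** Suppose that either (D2) holds with $\beta>0$ and $g$ is $C^1$ near the closed unit ball, or (D3) holds and $g$ is $C^1$ with $J$ bounded. Then

$$E\big[(1-\varepsilon y)\operatorname{tr}J-\varepsilon\,x^TJ(x-g)\big]=\varepsilon(n-1)E[y]-\frac1dE[\tau\,\sigma(J)]. \tag{2.2}$$

*Proof.* We have $\operatorname{div}(g\operatorname{tr}J-Jg)=\sigma(J)$, the classical identity underlying the Bochner formula. It follows by differentiation for smooth $g$, and holds weakly for $C^1$ maps by mollification. Since $\nabla(\tau f/d)=-\varepsilon xf$, we obtain

$$\operatorname{div}\{f(g-\varepsilon yx)\}=f\{\operatorname{tr}J-\varepsilon x^TJx-\varepsilon(n-1)y\},$$

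$$\operatorname{div}\Big\{\frac{\tau f}{d}(g\operatorname{tr}J-Jg)\Big\}=f\Big\{\frac\tau d\sigma(J)-\varepsilon(y\operatorname{tr}J-x^TJg)\Big\}.$$

Add these equations and integrate. Under (D2), both vector fields vanish on the unit sphere. Under (D3), their flux through the sphere of radius $t$ is $O(t^{2-\nu})$, which tends to zero. ∎

For the rest of this subsection, assume that (D2) holds with $\beta>0$ and that $0$ is an interior point of $C$. For $r>0$, define

$$F(z,r)=\frac1d(r^2-\|z\|^2)_+^{d/2},\qquad N(x,r)=\int_CF(x-v,r)\,dv .$$

The kernel $F(\cdot,1)$ is $C^1$, with compact support and integrable weak second derivatives. Hence $N$ is $C^2$ in $(x,r)$. Also $\partial_rN>0$ for $\|x\|\le r$, so $g(x,r)=-\nabla_xN/\partial_rN$ is $C^1$ near that region. A change of variables gives

$$g(rx,r)=g_{C/r}(x). \tag{2.3}$$

Let $e(v)$ be the outer unit normal of $C$, and define $\omega(dv)=v\cdot e(v)\,dS(v)$ on $\partial C$, where $S$ is surface measure. By convexity, $v\cdot e(v)\ge\operatorname{dist}(0,\partial C)>0$. For $\|x\|<1$, define $b=b(x)\ge0$ and $\zeta=\zeta(x)$ by

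$$b=\frac1M\int f(x-v)\,\omega(dv),\qquad b\,\zeta=\frac1M\int(x-v)f(x-v)\,\omega(dv),$$

with $\zeta=g$ if $b=0$. The points $x$, $g$ and $\zeta$ all lie in $x-C$ and in the open unit ball.

Let $L=\operatorname{diag}(I_p,-1)$, and let $\ell_z$ denote the column vector $(-z,1)$. Let $D$ denote differentiation in $(x,r)$, evaluated at $r=1$. Thus $DN=M\ell_g$. Put

$$s=\frac{nN(x,1)}M,\qquad \gamma=1-\frac{1-a}s,\qquad H=-\frac{D^2N}M+\frac{n-1}s\,\ell_g\ell_g^T .$$

**Lemma 2.1.2.** For $\|x\|<1$, the following hold.

(i) $0\preceq H\preceq L+\frac{n-1}s\ell_g\ell_g^T$, and $\operatorname{tr}(LH)=(n-1)\gamma$.

(ii) $1-g\cdot z\le s$ for all $z\in x-C$. In particular, $\gamma\ge0$.

(iii) $H\binom x1=b\,\ell_\zeta-c\,\ell_g$, where $c=(n-1)\big(1-\frac{1-y}s\big)\ge0$.

(iv) $Dg=(I_p\;\;g)H$.

*Proof.* (i) The function $(r^2-\|x-v\|^2)^{1/2}$ is concave on the convex set $\{(x,r,v):v\in C,\ \|x-v\|\le r\}$. By the BBL inequality, $N^{1/n}$ is concave where it is positive. Its Hessian is a negative multiple of $H$, so $H\succeq0$. Direct differentiation gives

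$$\frac{D^2N}M=-L+\Gamma,\qquad\Gamma=\frac{d-2}M\int_{z\in x-C,\ \|z\|<1}(1-\|z\|^2)^{\beta-1}\ell_z\ell_z^T\,dz\succeq0 .$$

This proves the upper bound. Since $\ell_z^TL\ell_z=\|z\|^2-1$, we have $\operatorname{tr}(L\Gamma)=2-d$. Therefore

$$\operatorname{tr}(LH)=(p+1)+(d-2)-\frac{(n-1)(1-a)}s=(n-1)\gamma .$$

(ii) Let $v_0\in C$. Apply the divergence theorem to $v\mapsto(v-v_0)F(x-v,r)$, and use the homogeneity of $F$ of degree $d$. This gives

$$nN-(x-v_0)\cdot\nabla_xN-r\,\partial_rN=\int_{\partial C}F(x-v,r)\,(v-v_0)\cdot e(v)\,dS(v)\ge0. \tag{2.4}$$

At $r=1$, the left side equals $M\{s+g\cdot(x-v_0)-1\}$. Taking $z=g$ in the resulting inequality gives $\gamma\ge0$.

(iii) Differentiating (2.4) with $v_0=0$ gives $(n-1)DN-D^2N\binom x1=Mb\,\ell_\zeta$. Substitute this into the definition of $H$. The sign of $c$ follows from (ii) with $z=x$.

(iv) The quotient rule gives $Dg=-(I_p\;\;g)D^2N/M$, and $(I_p\;\;g)\ell_g=0$. ∎

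The following theorem is our substitute for the one-dimensional IERD formula.

**Theorem 2.1.1.** Suppose that (D2) holds with $\beta>0$ and that $0$ is an interior point of $C$. Let

$$Q_C=\frac\tau d\,\sigma(J)+(1-a)b .$$

Then

$$\Delta(C)=-2\int_0^1r^{2n-3}\,E[Q_{C/r}]\,dr .$$

*Proof.* Write $H=\begin{pmatrix}H_1&h_1\\h_1^T&h_0\end{pmatrix}$. By Lemma 2.1.2,

$$J=H_1+gh_1^T,\qquad \operatorname{tr}H_1-h_0=(n-1)\gamma,$$

$$H_1x+h_1=cg-b\zeta,\qquad h_1\cdot x+h_0=b-c .$$

Consequently,

$$\operatorname{tr}J=(n-1)\gamma+b-c-h_1\cdot(x-g),\qquad J^Tx=cg-b\zeta-(1-y)h_1 .$$

The definitions of $\gamma$ and $c$ give $(n-1)\gamma(1-y)-c(1-a)=(n-1)(a-y)$. Eliminating $h_1$, we get

$$(1-y)\operatorname{tr}J-x^TJ(x-g)=(n-1)(a-y)+(1-a)b+b(\zeta-g)\cdot(x-g). \tag{2.5}$$

By (2.3) and Lemma 2.1.2 (iii) and (iv), the derivative of $g_{C/r}(x)$ at $r=1$ is $b(g-\zeta)$. We may differentiate (2.1) under the expectation, since $g(rx,r)$ is $C^1$ and $x$ ranges over a compact set. Thus the last term of (2.5) has expectation $\frac12\frac{d}{dr}\Delta(C/r)\big|_{r=1}$.

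Now take expectations in (2.5) and use (2.2). Applying the result to $C/r$ in place of $C$ yields

$$(n-1)\Delta(C/r)+\frac r2\,\frac{d}{dr}\Delta(C/r)=-E[Q_{C/r}],\qquad r>0 .$$

Multiply by $2r^{2n-3}$ and integrate over $(0,1)$. The boundary term at zero vanishes, because $|\Delta|\le3$. ∎

### 2.2. Improvement Over the BLEE for Pearson Type II Distributions

The matrix $J$ need not be symmetric, and Lemma 2.1.2 does not determine the sign of $\sigma(J)$. We show that any negative contribution from this term is absorbed by the term $(1-a)b$. The following lemma is the key step.

**Lemma 2.2.1.** There is an absolute constant $c_0<1$ with the following property. Let $p\ge2$, $n\ge p+2$ and $\gamma\ge0$. Suppose that

$$\mathcal H=\begin{pmatrix}G&h\\h^T&\eta\end{pmatrix}\succeq0,\qquad G\preceq I_p,\qquad\operatorname{tr}G-\eta=(n-1)\gamma .$$

Let $g,u,w$ lie in the closed unit ball, with $g\cdot u\ge-\gamma$ and $g\cdot w\ge-\gamma$. Put $\lambda=\binom u1^T\mathcal H\binom u1$. If $q=-\sigma(G-hg^T)$ is positive, then

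$$(1-\|u\|^2)(1-u\cdot w)\,q\le2c_0(1+g\cdot u)(1+g\cdot w)\,\lambda. \tag{2.6}$$

*Proof.* Let $\mu_1,\dots,\mu_p\in[0,1]$ be the eigenvalues of $G$, and let $T$ be their sum. Let $\mu$ be an eigenvalue maximizing $\sqrt{\mu_i}\,(T-\mu_i)$, and put $m=T-\mu$. The squares of the other eigenvalues sum to at most $\min(m,m^2)$. Hence

$$\sigma(G)\ge m\{2\mu+(m-1)_+\}. \tag{2.7}$$

For every vector $k$,

$$\sigma(G+kg^T)=\sigma(G)+2g^T(TI-G)k .$$

By the choice of $\mu$, for $t\ge0$,

$$kk^T\preceq tG\quad\Longrightarrow\quad|g^T(TI-G)k|\le m\sqrt{t\mu}. \tag{2.8}$$

*Step 1: $\gamma<1/(n-1)$ and $q\le1$.* Since $hh^T\preceq\eta G$, (2.7) and (2.8) give

$$0<q\le m\{2\sqrt{\eta\mu}-2\mu-(m-1)\}.$$

Using $2\sqrt{\eta\mu}\le\eta+\mu$, we get $0<m\{1-(n-1)\gamma\}$, which is the first claim. Next, $\eta\le m+\mu$, and $\sqrt{\mu(m+\mu)}-\mu$ increases in $\mu$. Therefore

$$q\le2m\sqrt{m+1}-m^2-m=1-(m-\sqrt{m+1})^2\le1 .$$

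*Step 2: a lower bound for $\lambda$.* Let $k=Gu+h$ and $A=G(TI-G)$. The Cauchy–Schwarz inequality for $\mathcal H$ gives $kk^T\preceq\lambda G$. Also,

$$-q=\sigma(G)+2g^TAu-2g^T(TI-G)k .$$

Suppose that $\phi>0$ satisfies

$$\sigma(G)+2g^TAu\ge\phi\,\sigma(G). \tag{2.9}$$

Then (2.7), (2.8) and $2\sqrt{\lambda\mu}\le2\phi\mu+\lambda/(2\phi)$ give

$$q\le m\Big\{\frac\lambda{2\phi}-\phi(m-1)_+\Big\}. \tag{2.10}$$

In the remaining steps, write $\varrho=\|u\|$.

*Step 3: the case $p=2$.* Here $\gamma<1/3$, $m\le1$ and $A=\frac12\sigma(G)I$. Thus (2.9) holds with $\phi=2/3$, and (2.10) gives $\lambda\ge\frac43q$. On the compact set of triples $(g,u,w)$ in the closed unit ball with $g\cdot u\ge-\frac13$ and $g\cdot w\ge-\frac13$, we have

$$(1-\varrho^2)(1-u\cdot w)\le(1-\varrho^2)(1+\varrho)\le\frac{32}{27}\le\frac83(1+g\cdot u)(1+g\cdot w).$$

Equality throughout would require $\varrho=\frac13$, $w=-3u$ and $g\cdot u=g\cdot w=-\frac13$, which is impossible. By compactness, (2.6) holds with an absolute constant $c_0<1$.

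*Step 4: the case $p\ge3$.* Here $\gamma<1/4$. The eigenvalues $\mu_i(T-\mu_i)$ of $A$ lie in $[0,\sigma(G)/2]$. Hence $\|A-\frac14\sigma(G)I\|\le\frac14\sigma(G)$, and

$$g^TAu\ge-\tfrac14\sigma(G)(\gamma+\varrho).$$

So (2.9) holds with $\phi=(7-4\varrho)/8\in[\frac38,\frac78]$. If $m\le1$, then (2.10) gives $\lambda/(2\phi)\ge q$. If $m>1$, then (2.10) and $q\le1$ give

$$\frac\lambda{2\phi}\ge\frac qm+\phi(m-1)\ge q\Big(\frac1m+\phi m-\phi\Big)\ge q(2\sqrt\phi-\phi)\ge\frac56q .$$

In both cases $\lambda\ge\frac5{24}(7-4\varrho)q$. Since $1+g\cdot u$ and $1+g\cdot w$ exceed $3/4$,

$$2(1+g\cdot u)(1+g\cdot w)\lambda\ge\tfrac{15}{64}(7-4\varrho)\,q .$$

Finally, with $t=\varrho-\frac12$,

$$\tfrac{15}{64}(7-4\varrho)-(1-\varrho^2)(1+\varrho)=\tfrac3{64}-\tfrac3{16}t+(2+\varrho)t^2\ge\tfrac3{64}-\tfrac3{16}t+2t^2>0 .$$

Compactness of $[0,1]$ again gives (2.6) with an absolute constant $c_0<1$. ∎

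**Lemma 2.2.2.** Under the hypotheses of Theorem 2.1.1, $Q_C\ge(1-c_0)(1-a)b$ for all $\|x\|<1$.

*Proof.* There is nothing to prove if $\sigma(J)\ge0$, which includes the case $p=1$. Otherwise, let $\alpha=\sqrt{1-a}$ and $B=(I-gg^T)^{-1/2}$, so that $Bg=g/\alpha$. For $\|z\|<1$, define

$$P=\begin{pmatrix}B&g/\alpha\\g^T/\alpha&1/\alpha\end{pmatrix},\qquad\hat z=\frac{\alpha B(z-g)}{1-g\cdot z}.$$

The symmetric matrix $P$ is a Lorentz transformation, that is, $PLP=L$. Direct calculation gives

$$P\ell_z=\frac{1-g\cdot z}\alpha\,\ell_{\hat z},\qquad P^{-1}\binom z1=\frac{1-g\cdot z}\alpha\binom{\hat z}1,$$

$$1-\|\hat z\|^2=\frac{(1-a)(1-\|z\|^2)}{(1-g\cdot z)^2},\qquad1+g\cdot\hat z=\frac{1-a}{1-g\cdot z}. \tag{2.11}$$

We apply Lemma 2.2.1 with $\mathcal H=PHP$, $u=\hat x$ and $w=\hat\zeta$. Since $\hat g=0$, Lemma 2.1.2 (i) gives the three conditions on $\mathcal H$. By Lemma 2.1.2 (ii) and (2.11), $g\cdot u\ge-\gamma$ and $g\cdot w\ge-\gamma$.

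The identities

$$B(I\;\;g)=(I\;\;0)P,\qquad P\binom I{-g^T}=\binom{B^{-1}}0,$$

together with Lemma 2.1.2 (iv), show that $BJB^{-1}=G-hg^T$. Hence $q=-\sigma(J)$.

By Lemma 2.1.2 (iii),

$$\mathcal H\binom u1=\frac{b(1-g\cdot\zeta)}{1-y}\,\ell_w-\frac{c(1-a)}{1-y}\,\ell_0 .$$

Since $c\ge0$, it follows that

$$\lambda\le\frac{b(1-g\cdot\zeta)}{1-y}(1-u\cdot w).$$

Insert this bound into (2.6) and cancel $1-u\cdot w>0$. By (2.11),

$$\frac{1-\|u\|^2}{1+g\cdot u}=\frac\tau{1-y},\qquad(1+g\cdot w)(1-g\cdot\zeta)=1-a .$$

We obtain $\tau q\le2c_0(1-a)b$. Since $d\ge2$, the lemma follows. ∎

We can now prove the main result of the paper.

**Theorem 2.2.1.** Suppose that (D1) and (D2) hold. Then, for every $p\ge1$,

$$R(\theta,\delta_U)\le R(\theta,\delta_0),\qquad\forall\,\theta\in\Theta_0 .$$

The inequality is strict whenever $0<\operatorname{dist}(\theta,\partial\Theta_0)<2$. In particular, $\delta_U$ dominates the BLEE unless $\Theta_0=\Re^p$.

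*Proof.* First let $\theta$ be an interior point. For $\beta>0$, Theorem 2.1.1 and Lemma 2.2.2 give

$$\Delta(C)\le-2(1-c_0)\int_0^1r^{2n-3}E[(1-a_r)b_r]\,dr\le0, \tag{2.12}$$

where $a_r$ and $b_r$ are the functions $a$ and $b$ for the set $C/r$. As $\beta\downarrow0$, the density of $Z$ and the functions $g$, $a_r$ and $b_r$ converge pointwise to their versions for $\beta=0$. Bounded convergence on the left and Fatou's lemma on the right show that (2.12) also holds for $\beta=0$.

Suppose that some $v\in\partial C$ has $\|v\|<2$. The measure $\omega$ charges every neighbourhood of $v$, so $b_r(x)>0$ for $r$ near $1$ and $x$ near $v/2$. Since $a_r<1$, we get $\Delta(C)<0$.

Finally, $\|\delta_U(x)-x\|\le1$, and translation is continuous in $L^1$. The risk is therefore continuous on $\Theta_0$, and the weak inequality extends to boundary points. ∎

**Remark 2.2.1.** The range of strict improvement cannot be enlarged in general. For $p=1$, $\beta=0$ and $\Theta_0=[0,\infty)$, direct integration gives the risk difference $-\theta(2-\theta)_+^2/8$.

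### 2.3. Non-minimaxity for Multivariate $t$ Distributions

Under (D3), the term involving $\sigma(J)$ enters the risk with the opposite sign. We first consider the vertex of a planar wedge.

**Lemma 2.3.1.** Suppose that (D3) holds with $p=2$. Let $C=\{(t\cos\varphi,t\sin\varphi):t\ge0,\ |\varphi|\le\psi\}$, where $0<\psi<\pi/2$. Then

$$\Delta(C)=\frac2{\nu(\nu-1)}\,E\big[(1+\|Z\|^2)\det J(Z)\big]>0 .$$

*Proof.* Let $V=-\log f$. Differentiation under the integral sign gives

$$J(x)=I-\operatorname{Cov}(U,\nabla V(U)), \tag{2.13}$$

where $U$ has density proportional to $f$ on $x-C$.

We first check that $J$ is bounded. Let $\varrho=1+\operatorname{dist}(x,C)$, and let $v_0$ be the point of $C$ nearest to $x$. Since $v_0+C\subseteq C$, integration over a sector of radius $\varrho$ gives $M(x)\ge\text{const}\cdot\varrho^{-\nu}$. Also, $\int_{\|z\|\ge\varrho-1}\|z\|f(z)\,dz=O(\varrho^{1-\nu})$. Hence $E\|U\|=O(\varrho)$, while $\|\nabla V\|=O(1/\varrho)$ on $x-C$. Thus $J$ is bounded, and Lemma 2.1.1 applies.

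Now let

$$N(x,r)=\frac1\nu\int_C(r^2+\|x-v\|^2)^{-\nu/2}\,dv .$$

At $r=1$, we have $DN=-M\binom g1$ and $\operatorname{tr}D^2N=(\nu-1)M$. Since $C$ is a cone, $N$ is homogeneous of degree $2-\nu$. Euler's identity gives $(\nu-2)N=M(1+y)$, so $1+y>0$.

The function $N^{1/(2-\nu)}$ is homogeneous of degree one, and it is convex by the BBL inequality. Its Hessian is a positive multiple of

$$H=-\frac{D^2N}M+\frac{\nu-1}{1+y}\binom g1\binom g1^T .$$

Therefore

$$H\succeq0,\qquad H\binom x1=0,\qquad\operatorname{tr}H=\frac{(\nu-1)(a-y)}{1+y}.$$

Let $H_1$ be the upper left $2\times2$ block of $H$. The last column of $H$ is then $(-H_1x,\ x^TH_1x)$. Differentiating $g=\nabla_xN/\partial_rN$ gives $J=(I+gx^T)H_1$. It follows that $\sigma(J)=2\det J=2(1+y)\det H_1\ge0$, and that

$$(1+y)\operatorname{tr}J+x^TJ(x-g)=(1+y)\operatorname{tr}H=(\nu-1)(a-y).$$

Substituting into (2.2), with $\varepsilon=-1$, $d=-\nu$ and $n=2-\nu$, proves the stated formula.

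By continuity, it remains to show that $\det J(0)>0$. At $x=0$, write $U=-t(\cos\varphi,\sin\varphi)$. Here $\varphi$ is uniform on $[-\psi,\psi]$ and independent of $t$. Regarding $f$ and $V$ as functions of the radius, $t$ has density proportional to $tf(t)$. Integration by parts and the Cauchy–Schwarz inequality give

$$E[tV'(t)]=2,\qquad E[t]\,E[V'(t)]=\frac{\int_0^\infty t^2f\,\int_0^\infty f}{(\int_0^\infty tf)^2}\ge1 .$$

By (2.13), $J(0)$ is diagonal, with

$$J_{11}(0)\ge\frac{\sin\psi}\psi\Big(\frac{\sin\psi}\psi-\cos\psi\Big)>0,\qquad J_{22}(0)=\frac{\sin2\psi}{2\psi}>0 .\qquad∎$$

**Theorem 2.3.1.** Suppose that (D1) and (D3) hold, and that $\Theta_0$ is a polyhedral cone other than a half-space or $\Re^p$. Then $R(\theta,\delta_U)>R(\theta,\delta_0)$ for some $\theta\in\Theta_0$. Consequently, $\delta_U$ is not minimax.

*Proof.* Such a cone has a face of codimension two. Let $\theta_0$ lie in its relative interior. As $t\to\infty$, the sets $\Theta_0-t\theta_0$ increase to the tangent cone at $\theta_0$. In suitable orthonormal coordinates, this cone is $C\times\Re^{p-2}$, with $C$ as in Lemma 2.3.1.

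By dominated convergence, the corresponding functions $g$ converge pointwise. Fatou's lemma, applied to $\|Z-g(Z)\|^2$, gives

$$\liminf_{t\to\infty}\Delta(\Theta_0-t\theta_0)\ge\Delta(C\times\Re^{p-2}).$$

For the product set, the last $p-2$ coordinates of $g$ vanish by symmetry. The first two are those of the bivariate marginal model, which satisfies (D3) with the same $\nu$. By Lemma 2.3.1, the right side is positive. Since $\delta_0$ has constant risk, $\delta_U$ is not minimax. ∎

## 3. An Application: Order Restricted Parameters of Equicorrelated Distributions

Let $X=\theta+\Sigma^{1/2}Z$, where $Z$ has the density (1.1) and

$$\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^T,\qquad-\frac1{p-1}<\rho<1,$$

with $\rho$ known. The error distribution is exchangeable and centrally symmetric, as in the bivariate model of Garg and Misra (2023).

Let $\Theta_0$ be the cone defined by a partial order on the coordinates with at least two comparable pairs. For $p\ge3$, this covers the simple, tree and umbrella orders.

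**Corollary 3.1.** Under squared error loss, $\delta_U$ is minimax on $\Theta_0$ if, and only if, $\kappa\ge0$.

*Proof.* For an interior point $\theta_0$, the sets $\Theta_0-t\theta_0$ increase to $\Re^p$. Hence the BLEE, which is minimax on $\Re^p$, remains minimax on $\Theta_0$ (Marchand and Strawderman (2012), Theorem 1).

Choose orthonormal coordinates with the last axis along $\mathbf 1$. Then $\Theta_0=\Theta'\times\Re$, where $\Theta'$ is a polyhedral cone with non-empty interior, other than a half-space or $\Re^{p-1}$. The error density is even in the last coordinate, so $\delta_U$ and $\delta_0$ agree in that coordinate.

The remaining coordinates of $\delta_U$ form the uniform prior estimator on $\Theta'$ in the marginal model. Up to scale, this model satisfies (D2), with exponent increased by $\frac12$, when $\kappa>0$. It is spherical normal when $\kappa=0$, and it satisfies (D3) when $\kappa<0$. Apply Theorem 2.2.1, Hartigan's theorem and Theorem 2.3.1, respectively. ∎

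**Remark 3.1.** For two ordered parameters, the same reduction leads to a half-line, and $\delta_U$ is minimax for every $\kappa$ (Farrell (1964), Marchand and Strawderman (2005)). Three is therefore the smallest number of ordered parameters for which failure occurs in this family.

## 4. Other Distributions and Losses: Many Ordered Parameters

In this section, $\Theta_0=\{\theta_1\le\cdots\le\theta_p\}$ and $p\to\infty$. The first result shows that the normal distribution is the only scale mixture of normals for which $\delta_U$ is minimax in all dimensions.

**Theorem 4.1.** Let $Z=SZ_0$, where $Z_0\sim N_p(0,I)$ and $S>0$ is independent of $Z_0$, with a fixed distribution and $ES^2<\infty$. Let $s^*\le\infty$ be the essential supremum of $S$. Under squared error loss,

$$\liminf_{p\to\infty}\frac{R(0,\delta_U)}{R(0,\delta_0)}\ge\frac{(s^*)^2}{ES^2}.$$

The bound exceeds one unless $S$ is constant, and it is infinite for $t$ distributions.

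*Proof.* Let $Y$ be the vector of order statistics of $p$ independent standard normal variables. Put $m=EY$ and $\Lambda(x)=\log Ee^{x\cdot Y}$, and let $\Pi$ be the projection onto $\Theta_0$. We have $\|m\|^2\le p$ and $\|m\|^2/p\to1$ (Hoeffding (1953)). Also, $E\|\Pi Z_0\|^2=\sum_{j\le p}1/j$ (see Soloff et al. (2019)).

Sorting is $1$-Lipschitz, so Jensen's inequality and Gaussian concentration give

$$x\cdot m\le\Lambda(x)\le x\cdot m+\tfrac12\|x\|^2 .$$

Since $x\cdot Y\le\Pi x\cdot Y$, we also have $\Lambda(x)\le\sqrt p\,\|\Pi x\|+\frac12\|\Pi x\|^2$.

Let $\theta=0$, and condition on the value $s_0$ of $S$ that generates the data. Below, $o(p)$ is meant in probability. Fix $0<s_1<s_2<s^*$. The bounds above show that $\Lambda(X/s)$ and $\Lambda(2X/s)$ are $o(p)$, uniformly in $s\ge s_1$.

The posterior law of $S$ is its prior law reweighted by $\exp\{\Lambda(X/s)-\|X\|^2/(2s^2)\}$. For $s\ge s_2$, the exponent is at least $-ps_0^2/(2s_2^2)-o(p)$. For $s\le s_1$, it is at most

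$$-\frac{\|X\|^2-\|\Pi X\|^2-2s_1\sqrt p\,\|\Pi X\|}{2s^2}\le-\frac{ps_0^2}{2s_1^2}+o(p).$$

Hence the posterior probability of $\{S>s_1\}$ tends to one.

Given $S=s$, the posterior mean is $s\nabla\Lambda(X/s)\in\Theta_0$. Its inner product with $m$ is non-negative by Chebyshev's sum inequality, because $m$ is increasing and sums to zero. For $s\ge s_1$, $x=X/s$ and fixed $t\in(0,1)$, convexity gives

$$t\,m\cdot\nabla\Lambda(x)\ge\Lambda(x)-\Lambda(x-tm)\ge\Lambda(x)-\tfrac12\Lambda(2x)-\tfrac12\Lambda(-2tm)\ge(t-t^2)p-o(p).$$

Thus $\sqrt p\,\|\delta_U\|\ge m\cdot\delta_U\ge s_1(1-t)p-o(p)$. By Fatou's lemma, $\liminf R(0,\delta_U)/p\ge s_1^2(1-t)^2$. Let $t\downarrow0$ and $s_1\uparrow s^*$. ∎

Next, consider the loss $\sum_iW(\delta_i-\theta_i)$. Assume that $W$ is non-negative, even and convex, vanishes exactly at zero, and grows at most polynomially. Let $\delta_W$ be a Bayes estimator under this loss for the uniform prior on $\Theta_0$.

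For $p=2$, independent Laplace errors satisfy the symmetry and monotone ratio conditions of Garg and Misra (2023). The next theorem shows that the improvement is nevertheless lost for large $p$, for every such loss.

**Theorem 4.2.** Let $Z_1,\dots,Z_p$ be independent, with density $\frac12e^{-|z|}$. Let $f^*$ be the density proportional to $\exp(-|t|-e^{-|t|})$. Then

$$\liminf_{p\to\infty}\frac{R(0,\delta_W)}p\ge\int Wf^*>EW(Z_1)=\frac{R(0,\delta_0)}p .$$

*Proof.* We have $E|Z_1-t|=|t|+e^{-|t|}$. Put $\xi_i(t)=|Z_i-t|-E|Z_1-t|$. We claim that, almost surely,

$$\sup_{v\in\Theta_0}\Big|\sum_{i\le p}\xi_i(v_i)\Big|=o(p). \tag{4.1}$$

The function $t\mapsto|z-t|-|t|$ is $2$-Lipschitz, and it is constant on each of $\{t\ge|z|\}$ and $\{t\le-|z|\}$. Round each $v_i$ monotonically to a finite grid of mesh $\epsilon$ spanning $[-T,T]$. By the strong law, this changes the sum by at most

$$p\{4\epsilon+4E(|Z_1|-T)_++o(1)\},$$

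uniformly in $v$. The rounded sequence has a bounded number of constant blocks. Each block sum is a difference of partial sums of one of finitely many centred i.i.d. sequences, so it is uniformly $o(p)$. Letting $\epsilon\to0$ and $T\to\infty$ proves (4.1).

Let $Y_1\le\cdots\le Y_p$ be the order statistics of a sample from $f^*$. By (4.1), when $\theta=0$, the posterior density is at most $e^{o(p)}$ times the density of $(Y_1,\dots,Y_p)$.

Fix $u\in(0,1)$. Let $i=\lceil up\rceil$, and let $t_u$ be the $u$-quantile of $f^*$. Convexity and evenness of $W$, with the Bayes property, give

$$W\Big(\frac{\delta_{W,i}-t_u}2\Big)\le E[W(\theta_i-t_u)\mid X]\le W(\epsilon)+e^{o(p)}E\big[W(Y_i-t_u)\,I(|Y_i-t_u|>\epsilon)\big].$$

A binomial tail bound shows that $P(|Y_i-t_u|>\epsilon)$ decays exponentially in $p$. Also, $E[W(Y_i-t_u)^2]=O(p)$. By the Cauchy–Schwarz inequality, the last term above tends to zero. Hence $\delta_{W,\lceil up\rceil}\to t_u$ almost surely.

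Applying Fatou's lemma to $R(0,\delta_W)/p=\int_0^1EW(\delta_{W,\lceil up\rceil})\,du$ proves the first inequality. The second holds because both $W(t)$ and $f^*(t)e^{|t|}$ are strictly increasing in $|t|$. ∎

## 5. Conclusions

Hartigan's theorem holds for all log-concave Pearson type II distributions, in every dimension and for every convex restriction. Under $t$ errors it fails for three ordered parameters, however large the degrees of freedom. The Laplace example shows that symmetry, independence and log-concavity together do not carry the bivariate results to all dimensions.

Our positive result concerns squared error loss and the Pearson family. We do not know whether it extends to all densities $\exp\{-V(\|z\|^2)\}$ with $V$ convex and increasing, or to other convex losses.
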